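\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ev}{\operatorname{Ev}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\allowdisplaybreaks

\title{Total Overlap Time in Infinite Server Tandem Queues:\\ Exact Large Deviations for Any Number\\ of Exponential Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, customers arrive as a Poisson process to a series of infinite server stations, and two customers overlap while they are at the same station. We study the sum of the overlap times over all stations and all pairs of customers who arrive in $[0,T]$. For any number of exponential stations with arbitrary rates, we find the exact exponential decay rate of its Laplace transform as $T\to\infty$. The rate is determined by one scalar integral equation of Yang--Yang type, in which the stations appear only through the characteristic function of the sojourn time. This gives the whole lower tail rate function and a comparison theorem for exponential lines. Their upper tail decays at the slower speed $\sqrt{T\log T}$, and we find its constant. Finally, for i.i.d.\ nonlattice service times with finite variance, we prove that a Gaussian version of the equation holds in the limit of $N\to\infty$ stations, when the arrival rate and the Laplace variable are of order $N^{-1/2}$.
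\end{abstract}

\section{Introduction}

Tandem queues describe systems in which every customer visits the same stations in the same order, as in a clinic, an airport or a production line. Customers who share a station can affect one another, for instance by passing on an infection. The time that two customers spend together is called their overlap time.

Overlap times at a single station have been analyzed in \cite{PP21,PP23a,PP23b}, and they are used to measure transmission risk in \cite{Kang,NP}. Gao and Pender \cite{GP} carried the subject to serial networks. They computed the joint tail of the overlap times of a pair of customers at two identical $M/M/\infty$ stations. Their first proposed extension was to arbitrarily many stations with different service distributions, and they noted that direct integration for one pair already takes $2N+1$ variables when there are $N$ stations.

The exposure produced by a facility involves all pairs at once. We therefore study the total overlap $O_T$ of the customers who arrive in $[0,T]$. The long-run mean of $O_T/T$ is the mean number of pairs who share a station, a risk measure used by Perlman and Yechiali \cite{PY}. If every such pair makes contact at rate $\theta$, then $\E e^{-\theta O_T}$ is the probability that no contact occurs. Large deviations for infinite server queues are well understood when the arrival rate is large, see for example \cite{BCL}. At a fixed arrival rate, however, the decay rate of $\E e^{-\theta O_T}$ is the principal eigenvalue of a Markov generator on $\Z_+^N$ with a quadratic potential. For $N=1$ this is a birth and death problem. For $N\ge2$ the chain is not reversible, the potential destroys the product form, and we know of no earlier solution.

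We solve this problem for every $N$ and all rates. The eigenvalue problem in $N$ dimensions reduces to one equation for a function of one real variable, and that equation can be solved by a geometrically convergent iteration.

\subsection{Connection to the One Dimensional Bose Gas}

Our equation has the form introduced by Yang and Yang \cite{YY} for bosons with a contact interaction. Links between such systems and collision times are known for a fixed number of particles. See \cite{KLL} for Brownian coincidence times, and \cite{BC} for the lattice system that governs the moments of the O'Connell--Yor polymer.

The closest formulas come from the study of a Bose gas released from a condensate. In the notation of \eqref{eq:YY} below, De Nardis, Wouters, Brockmann and Caux \cite{DWBC} obtained the equation with $f\equiv1$, and Perfetto, Piroli and Gambassi \cite{PPG} obtained it with Gaussian $f$. Both derivations use a formal saddle point over Bethe states, with weights computed in \cite{Br}. That work suggested the form of our answer, but our proof does not use it.

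We work directly with the generator of the queue. The algebraic tools are the Lax matrix of the discrete self-trapping chain \cite{KSS}, Sklyanin's double-row construction \cite{Sk}, and Baxter's difference equation, approached as in \cite{PG}. The passage from a Wronskian identity to an integral equation, including the count of zeros by deformation, follows Kozlowski and Teschner's treatment of the Toda chain \cite{KT}. The new step is an explicit transform of the principal eigenfunction of the queue that solves Baxter's equation and whose Wronskian can be evaluated. We verify all the algebraic identities directly.

\subsection{Contributions of the Paper}
Arrivals are Poisson and all stations have infinitely many servers.
\begin{itemize}
\item For exponential stations with arbitrary rates, we compute $\lim_{T\to\infty} T^{-1}\log\E e^{-\theta O_T}$ for every $\theta>0$ (Theorem \ref{thm:main}). This is the main result. An explicit error bound holds at every finite $T$.
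\item For the same networks, we obtain the logarithmic asymptotics of both tails of $O_T/T$. We also compare lines with equal mean overlap by majorization.
\item For long lines with i.i.d.\ nonlattice service times of finite variance, we prove a universal scaling limit of the formula (Theorem \ref{thm:univ}).
\end{itemize}

\subsection{Organization of Paper}
Section \ref{sec:model} defines the total overlap and its Laplace exponent. Section \ref{sec:exp} treats exponential stations, and Section \ref{sec:gen} treats general service times. Section \ref{sec:checks} checks the formula on small networks, and Section \ref{sec:conc} concludes. The three longer proofs are in the Appendix.

\section{Total Overlap in a Tandem Network}\label{sec:model}

Customers arrive at rate $\lambda>0$ to an initially empty line of $N\ge1$ stations. Service times are independent of each other and of the arrivals, and their law depends only on the station.

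\subsection{Overlap of a Pair of Customers}

Consider two customers with service times $S_j$ and $S_j'$ at station $j$. Write $D_j=S_1+\dots+S_j$ and $D'_j=S'_1+\dots+S_j'$. If they arrive at times $0$ and $g$, their overlap in the whole line is
\[
O(g)=\sum_{j=1}^N\Big(\min(D_j,g+D_j')-\max(D_{j-1},g+D'_{j-1})\Big)^+ .
\]
Each summand is a convolution of two indicator functions, so
\begin{equation}\label{eq:FT}
\int_\R e^{ikg}O(g)\,dg=\sum_{j=1}^N e^{ik(D_{j-1}-D'_{j-1})}\,\frac{(e^{ikS_j}-1)(e^{-ikS'_j}-1)}{k^2}.
\end{equation}
When station $j$ is exponential with rate $\mu_j$, set
\begin{equation}\label{eq:f}
f_\mu(k)=\big|\E e^{ikD_N}\big|^2=\prod_{j=1}^N\frac{\mu_j^2}{\mu_j^2+k^2}.
\end{equation}
The mean of \eqref{eq:FT} then telescopes to $(1-f_\mu(k))/k^2$, and inversion gives
\begin{equation}\label{eq:mean}
\E O(g)=\tfrac12\,\E\big(|D_N-D_N'|-|g|\big)^+ .
\end{equation}

\subsection{Overlap of All Customers}

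Let $O_T$ be the sum of the overlaps of all unordered pairs who arrive in $[0,T]$, and let $Z_T(\theta)=\E e^{-\theta O_T}$.

\begin{proposition}\label{prop:sand}
For any service distributions and $\theta>0$, the Laplace exponent $\Lambda(\theta)=\lim_{T\to\infty}T^{-1}\log Z_T(\theta)$ exists and lies in $[-\lambda,0]$. For every $T>0$,
\[
0\le \log Z_T(\theta)-T\Lambda(\theta)\le\theta B,\qquad B=\lambda^2\int_0^\infty g\,\E O(g)\,dg .
\]
For exponential stations, $B=\lambda^2\,\E|D_N-D_N'|^3/12$.
\end{proposition}

\begin{proof}
Discarding the pairs who arrive on opposite sides of $T$ gives $Z_{T+T'}\le Z_TZ_{T'}$. Hence the limit exists and equals $\inf_T T^{-1}\log Z_T$. Also $e^{-\lambda T}\le Z_T\le1$.

Now split $[0,nT]$ into $n$ blocks of length $T$. Let $C$ be the overlap of the pairs who arrive in different blocks. Tilt each block by the exponential of $-\theta$ times its internal overlap. By Jensen's inequality,
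\[
Z_{nT}=Z_T^n\,\widetilde\E e^{-\theta C}\ge Z_T^n\,e^{-\theta\widetilde\E C}.
\]
The tilted blocks are independent. Adding a customer cannot reduce the overlap, so by the Mecke formula the tilt decreases the mean measure of the marked arrival process in each block. Thus $\widetilde\E C\le\E C\le(n-1)B$, since $B$ bounds the mean overlap of the pairs separated by a given block boundary. Let $n\to\infty$. The last assertion follows from \eqref{eq:mean}.
\end{proof}

\section{Exponential Stations with Arbitrary Rates}\label{sec:exp}

In this section station $j$ is exponential with rate $\mu_j>0$. The mean overlap per unit time is
\[
\bar o=\lim_{T\to\infty}\frac{\E O_T}{T}=\lambda^2\int_0^\infty\E O(g)\,dg=\frac{\lambda^2}{2}\sum_{j=1}^N\mu_j^{-2}.
\]

\subsection{The Exact Laplace Exponent}

For a measurable $f:\R\to[0,1]$, put
\[
Y_f(k)=\frac{\lambda^2\theta^2f(k)}{k^2\,(k^2+\theta^2/4)}
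\]
and consider the equation
\begin{equation}\label{eq:YY}
v(k)=\frac1\pi\int_\R\frac{\theta}{\theta^2+(k-q)^2}\,\log\big(1+Y_f(q)e^{v(q)}\big)\,dq .
\end{equation}
When it has a bounded solution, define
\begin{equation}\label{eq:Psi}
\Psi[f](\lambda,\theta)=-\lambda+\frac1{4\pi}\int_\R\log\big(1+Y_f(k)e^{v(k)}\big)\,dk .
\end{equation}

\begin{lemma}\label{lem:YY}
Equation \eqref{eq:YY} has at most one bounded solution. Suppose that it has one for $\tilde f$ and that $f\le\tilde f$. Then iteration of \eqref{eq:YY} for $f$, started from $v=0$, converges uniformly at a geometric rate to a bounded solution, and $\Psi[f]\le\Psi[\tilde f]$. If $\tilde f\ge f_n\downarrow f$, then $\Psi[f_n]\downarrow\Psi[f]$.
\end{lemma}

\begin{proof}
Solutions are nonnegative. On functions with values in $[0,M]$, the right side of \eqref{eq:YY} is Lipschitz in the supremum norm with constant
\[
\sup_k\frac1\pi\int_\R\frac{\theta}{\theta^2+(k-q)^2}\,\frac{Y_f(q)e^M}{1+Y_f(q)e^M}\,dq .
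\]
The function under the supremum is continuous, is less than one, and vanishes at infinity. So the constant is less than one, which gives uniqueness. The right side of \eqref{eq:YY} increases with $f$ and $v$. Hence the iterates increase and stay below the solution for $\tilde f$. This proves the second claim. The third follows from monotonicity and dominated convergence.
\end{proof}

\begin{theorem}\label{thm:main}
For every $N\ge1$ and all $\lambda,\theta,\mu_1,\dots,\mu_N>0$, equation \eqref{eq:YY} with $f=f_\mu$ has a unique bounded solution, and
\[
\lim_{T\to\infty}\frac1T\log\E e^{-\theta O_T}
=-\lambda+\frac1{4\pi}\int_\R\log\Bigg(1+\frac{\lambda^2\theta^2\,e^{v(k)}}{k^2(k^2+\theta^2/4)}\prod_{j=1}^N\frac{\mu_j^2}{\mu_j^2+k^2}\Bigg)dk .
\]
Moreover $0\le v\le4\lambda/\theta$, and $\Lambda$ is differentiable on $(0,\infty)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
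\end{proof}

\subsection{The Lower Tail}

\begin{corollary}\label{cor:lower}
For $0\le x<\bar o$,
\[
\lim_{T\to\infty}\frac1T\log\Prob(O_T\le xT)=-I(x),\qquad
I(x)=\sup_{\theta>0}\big\{-\theta x-\Psi[f_\mu](\lambda,\theta)\big\}>0 .
\]
In particular, the probability of no overlap at all decays at the rate
\begin{equation}\label{eq:zero}
I(0)=\lambda-\frac1{4\pi}\int_\R\log\Big(1+\frac{4\lambda^2f_\mu(k)}{k^2}\Big)dk .
\end{equation}
\end{corollary}

\begin{proof}
The function $\Lambda$ is convex, differentiable and bounded. By Jensen's inequality and Proposition \ref{prop:sand}, $-\theta\bar o\le\Lambda(\theta)\le T^{-1}\log Z_T(\theta)$ for every $T$. Hence $\Lambda'(0+)=-\bar o$. It follows that $I(x)>0$ and that $-\Lambda'$ takes every value in $(0,\bar o)$.

The upper bound is Chernoff's inequality. For the lower bound, take $0<x'<x$ and $\theta$ with $-\Lambda'(\theta)=x'$. By differentiability, $O_T/T\to x'$ in probability under the law tilted by $e^{-\theta O_T}$. Undoing the tilt gives the lower bound $-I(x')$. Let $x'\uparrow x$ and use the continuity of the finite convex function $I$.

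For $x=0$, the quantity $\Prob(O_T=0)=\inf_\theta Z_T(\theta)$ is submultiplicative. Its exponent is therefore $\inf_T\inf_\theta T^{-1}\log Z_T(\theta)=\inf_\theta\Lambda(\theta)$. Letting $\theta\to\infty$ in Theorem \ref{thm:main} and using $0\le v\le4\lambda/\theta$ gives \eqref{eq:zero}.
\end{proof}

\subsection{Comparing Different Lines}

The next result compares lines with the same mean overlap $\bar o$. Vectors of different lengths are padded with zeros.

\begin{corollary}\label{cor:schur}
If $(\mu_j^{-2})$ is majorized by $(\tilde\mu_j^{-2})$, then $\Lambda\le\tilde\Lambda$ and $I\ge\tilde I$ at every common arrival rate. With $s^2=\sum_j\mu_j^{-2}$,
\[
\Psi\big[e^{-s^2k^2}\big]\le\Lambda\le\Psi\big[(1+s^2k^2)^{-1}\big].
\]
The upper bound is attained by one station. The lower bound is the limit for $N$ equal stations of rate $\sqrt N/s$.
\end{corollary}

\begin{proof}
The function $y\mapsto\log(1+k^2y)$ is concave, so $f_\mu\le f_{\tilde\mu}$. Also $e^{-s^2k^2}\le f_\mu(k)\le(1+s^2k^2)^{-1}$ and $(1+s^2k^2/N)^{-N}\downarrow e^{-s^2k^2}$. Apply Lemma \ref{lem:YY} and Theorem \ref{thm:main}.
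\end{proof}

\subsection{The Upper Tail}

The lower tail involves every station. The upper tail has a different speed, and only the slowest station enters its constant.

\begin{theorem}\label{thm:upper}
Let $\mu_*=\min_j\mu_j$. For every $\delta>0$,
\[
\lim_{T\to\infty}\frac{\log\Prob\big(O_T\ge(\bar o+\delta)T\big)}{\sqrt{T\log T}}=-2\sqrt{\mu_*\delta}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\section{Long Lines with General Service Times}\label{sec:gen}

In a line of $N$ similar stations, two customers drift apart by an amount of order $\sqrt N$. If they meet, their overlap is typically also of order $\sqrt N$. On this scale the exact solution extends beyond exponential service.

\begin{theorem}\label{thm:univ}
Suppose that all service times have the law of $S$, with mean $m$ and variance $\sigma^2\in(0,\infty)$. Suppose that $S$ is nonlattice, in the sense that $|\E e^{iuS}|<1$ for $u\ne0$. Let $\Lambda_N(\lambda,\theta)$ be the Laplace exponent of the line with $N$ stations. Then for all $\lambda,\theta>0$,
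\[
\lim_{N\to\infty}\sigma\sqrt N\;\Lambda_N\Big(\frac{\lambda}{\sigma\sqrt N},\frac{\theta\sigma}{m^2\sqrt N}\Big)=\Psi\big[e^{-k^2}\big](\lambda,\theta).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:univ}.
\end{proof}

\section{Explicit Examples}\label{sec:checks}

We compare the formula with direct calculations. Write $\beta=\lambda+\Lambda(\theta)$ and $\beta_\infty=\lambda-I(0)$. Factor
\[
k^2\prod_{j=1}^N(k^2+\mu_j^2)+4\lambda^2\prod_{j=1}^N\mu_j^2=\prod_{j=0}^N(k^2+r_j^2),\qquad \operatorname{Re}r_j>0 .
\]
Then \eqref{eq:zero} says that $2\beta_\infty=\sum r_j-\sum\mu_j$.

\subsection{One Station}
Here $r_0^2+r_1^2=\mu^2$ and $r_0r_1=2\lambda\mu$, so $\beta_\infty(\beta_\infty+\mu)=\lambda\mu$. This is the characteristic equation of the queue restricted to the states $0$ and $1$. For large $\theta$ and fixed $k$, equation \eqref{eq:YY} gives $v(k)=4\beta/\theta+o(1/\theta)$, and therefore
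\[
\beta(\beta+\mu)=\lambda\mu(1+2\beta/\theta)+o(1/\theta).
\]
The eigenvalue equation \eqref{eq:eig} below gives the same correction, because $\psi(1)=\beta/\lambda$ and $\psi(2)\sim2\mu\psi(1)/\theta$.

\subsection{Two Identical Stations}
This is the network of \cite{GP}. Eliminating the symmetric functions of $r_0,r_1,r_2$ gives
\[
\beta_\infty(\beta_\infty+\mu)(\beta_\infty+2\mu)=2\lambda\mu^2 .
\]
Solving the eigenvalue equation on the four states $\{0,1\}^2$ gives the same cubic.

\section{Conclusion}\label{sec:conc}

With Poisson arrivals and exponential infinite server stations, one scalar equation determines the Laplace exponent of the total overlap, whatever the number of stations and their rates. For general service times we have proved only the long-line limit of Theorem \ref{thm:univ}. We have no exact formula for a fixed number of nonexponential stations. Renewal arrivals and finitely many servers also lie outside the present proof.

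\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first identify $\lambda+\Lambda$ as a simple eigenvalue. We then construct operators that commute with the tilted generator and use them to obtain a difference equation for a transform of the eigenfunction. The Wronskian of that equation leads to \eqref{eq:YY}.

\subsection{The Principal Eigenfunction}

Let $Q_t\in\Z_+^N$ be the vector of queue lengths, with generator $\mathcal L$. Let $e_j$ be the unit vectors, $e_{N+1}=0$, $|n|=\sum_j n_j$ and $V(n)=\sum_j\binom{n_j}2$. Put $\mathcal H=\mathcal L+\lambda-\theta V$. The equation $\mathcal H\psi=\beta\psi$ reads
\begin{equation}\label{eq:eig}
\lambda\psi(n+e_1)+\sum_j\mu_jn_j\,\psi(n-e_j+e_{j+1})=d_\beta(n)\psi(n),
\end{equation}
where $d_\beta(n)=\beta+\sum_j\mu_jn_j+\theta V(n)$.

\begin{lemma}\label{lem:psi}
For $\beta=\lambda+\Lambda(\theta)$, equation \eqref{eq:eig} has a solution with $0<\psi\le\psi(0)=1$, and $\beta=\lambda\psi(e_1)$. Every polynomially bounded solution is a multiple of $\psi$. Each $\psi(n)$ is continuous in $(\lambda,\mu,\theta)$, and $\Lambda$ is differentiable in $\theta$.
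\end{lemma}

\begin{proof}
For $\beta>0$, let $\mathcal K_\beta\psi(n)$ be the left side of \eqref{eq:eig} divided by $d_\beta(n)$. This matrix is nonnegative and irreducible, it has bounded range, and its row sums tend to zero as $|n|\to\infty$. It is therefore compact on the space $\{\psi:2^{-|n|}\psi(n)\to0\}$ with the weighted supremum norm. Its spectral radius is continuous in $\beta$ and tends to $0$ as $\beta\to\infty$. The radius tends to $\infty$ as $\beta\to0$, because the cycle $0,e_1,\dots,e_N,0$ has weight $(\lambda/\beta)\prod_j\mu_j/(\beta+\mu_j)$.

Choose $\beta$ so that the radius is one. By the Krein--Rutman theorem for compact irreducible positive operators \cite[Section V.5]{Sch}, the eigenspace for the eigenvalue one is spanned by a strictly positive $\psi$. There is also a positive left eigenvector $\pi$ with $\sum_n\pi(n)2^{|n|}<\infty$. Normalize $\psi(0)=1$. Then \eqref{eq:eig} at $n=0$ gives $\beta=\lambda\psi(e_1)$.

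Outside a finite set $F$ the row sums are at most $1/4$. Iterating $\psi=\mathcal K_\beta\psi$ gives $\psi(n)\le\max(\max_F\psi,\,C4^{-r}2^{|n|+r})$ for every $r$. So $\psi$ is bounded, and then $\psi(n)\to0$ as $|n|\to\infty$.

Next let
\[
\Xi_t=\exp\Big((\lambda-\beta)t-\theta\int_0^tV(Q_s)\,ds\Big),\qquad u_t(n)=\E_n\Xi_t .
\]
Dynkin's formula gives $\E_0[\Xi_t\psi(Q_t)]=1$. Since $1+\lambda-\beta-\theta V\le C\psi$ for some $C$, we get $\frac{d}{dt}u_t(0)\le C-u_t(0)$. Thus $1/\|\psi\|_\infty\le u_t(0)\le C'$. Because $\psi\to0$, there is a finite set $F'$ with $\inf_t\E_0[\Xi_t;Q_t\in F']>0$. Now
\[
e^{(\lambda-\beta)T}Z_T(\theta)=\E_0[\Xi_T\,\chi(Q_T)],
\]
where $\chi(n)\in(0,1]$ is the Laplace transform of the remaining overlap from state $n$ when arrivals stop. The right side is bounded away from $0$ and $\infty$. Hence $\beta=\lambda+\Lambda(\theta)$.

Extra customers only add overlap, so $u_t(n)\le u_t(0)$. By the backward equation $\partial_tu_t=(\mathcal H-\beta)u_t$, any pointwise limit point of $T^{-1}\int_0^Tu_t\,dt$ solves \eqref{eq:eig}. It is bounded, nonzero and maximal at $0$. It is a multiple of $\psi$, and so $\psi\le1$.

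If the parameters converge in $(0,\infty)^{N+2}$, any limit point of $(\beta,\psi)$ solves the limiting equation, with $0\le\psi\le\psi(0)=1$. By irreducibility this limit is positive, and by \eqref{eq:eig} it vanishes at infinity. The argument with $\Xi_t$ identifies its eigenvalue, and uniqueness then gives continuity.

Finally, $\nu=\pi/d_\beta$ is a left eigenvector of $\mathcal H$. Pairing it with the eigenvalue equation at $\theta'$ gives
\[
\frac{\Lambda(\theta')-\Lambda(\theta)}{\theta'-\theta}=-\frac{\sum_n\nu(n)V(n)\psi_{\theta'}(n)}{\sum_n\nu(n)\psi_{\theta'}(n)} .
\]
The right side converges as $\theta'\to\theta$, by dominated convergence.
\end{proof}

A change of time unit multiplies $\lambda,\mu_j,\theta,k,\Lambda$ by the same factor and preserves \eqref{eq:YY} and \eqref{eq:Psi}. For the rest of this appendix we take $\theta=1$.

\subsection{A Family of Commuting Operators}

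Put $c_j=\mu_j\mu_{j+1}\cdots\mu_N$ and $\kappa=\lambda c_1$. Define a linear functional on polynomials in $x_1,\dots,x_N$ by
\[
\ell(x^n)=\psi(n)\prod_jc_j^{-n_j}.
\]
Since $\psi$ is bounded, $\ell$ extends continuously to entire functions. Write $\partial_j=\partial/\partial x_j$ and $\eta_j=x_j\partial_j+\mu_j$, with the conventions $x_{N+1}=1$ and $\partial_0=\kappa$. Equation \eqref{eq:eig} says exactly that $\ell\circ H=\beta\ell$, where
\[
H=\sum_{j=0}^Nx_{j+1}\partial_j-\sum_{j=1}^N\big(\mu_jx_j\partial_j+\tfrac12x_j^2\partial_j^2\big).
\]
For $z\in\mathbb C$, introduce the matrices
\begin{gather*}
L_j(z)=\mat{1}{x_j}{\partial_j}{\eta_j-z},\qquad
\bar L_j(z)=\mat{\eta_j+z-1}{-x_j}{-\partial_j}{1},\\
M_j(z)=\mat{0}{-x_j}{-\partial_{j-1}}{z},\qquad
K(z)=\mat{1}{-z/\kappa}{0}{1}.
\end{gather*}
Their entries are multiplied in the order written. Direct multiplication gives
\begin{equation}\label{eq:inv}
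\bar L_j(z)L_j(-z)=L_j(-z)\bar L_j(z)=(\mu_j+z-1)\,\mathbf 1 .
\end{equation}
Let $E_{ab}$ denote the $2\times2$ matrix units, and define
\begin{gather*}
U(z)=\bar L_N(z)\cdots\bar L_1(z)\,K(z)\,L_1(z)\cdots L_N(z),\\
\mathfrak t(z)=U_{11}(z)+U_{22}(z)-(z-1)U_{12}(z).
\end{gather*}

\begin{lemma}\label{lem:comm}
We have $[H,\mathfrak t(z)]=0$ for every $z$.
\end{lemma}

\begin{proof}
The basic commutators are
\[
[H,x_j]=x_{j+1}-x_j\eta_j,\quad [H,\partial_j]=\eta_j\partial_j-\partial_{j-1},\quad [H,\eta_j]=x_{j+1}\partial_j-x_j\partial_{j-1}.
\]
Entry by entry, these say that $[H,L_j(z)]=M_j(z)L_j(z)-L_j(z)M_{j+1}(z)$. By \eqref{eq:inv}, also $[H,\bar L_j(z)]=M_{j+1}(-z)\bar L_j(z)-\bar L_j(z)M_j(-z)$. Moreover $K(z)M_1(z)-M_1(-z)K(z)=zK(z)$. The Leibniz rule therefore telescopes to
\[
[H,U]=\mat{z}{-1}{-\partial_N}{0}U-U\mat{0}{-1}{-\partial_N}{z}.
\]
In particular,
\[
[H,U_{12}]=U_{11}-U_{22},\qquad [H,U_{11}+U_{22}]=z(U_{11}-U_{22})-[\partial_N,U_{12}].
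\]
Since $[\partial_N,L_N]=L_NE_{12}$ and $[\partial_N,\bar L_N]=-E_{12}\bar L_N$, we have $[\partial_N,U]=UE_{12}-E_{12}U$. Hence $[\partial_N,U_{12}]=U_{11}-U_{22}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cross}
We can write $U(z)=\tau(z)\mathbf 1+zX(z)$, where $X$ is traceless and both $\tau$ and $X$ are polynomials in $z$ that are invariant under $z\mapsto1-z$.
\end{lemma}

\begin{proof}
The matrix $K(z)$ has this form, and we add one station at a time. The entries built from the earlier stations commute with the operators of the new one. Dropping its index, we have
\begin{align*}
\bar LL&=(\mu-1)\mathbf 1+z\mat{1}{2x}{0}{-1},\\
\bar L(E_{11}-E_{22})L&=(z-1)\mathbf 1+\mat{2\eta-\mu}{2x\eta}{-2\partial}{\mu-2\eta},\\
\bar LE_{12}L&=(z-1)\partial\,\mathbf 1+\mat{\eta\partial}{(\eta+z-1)(\eta-z)}{-\partial^2}{-\eta\partial},\\
\bar LE_{21}L&=\mat{-x}{-x^2}{1}{x}.
\end{align*}
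The first line has the required form. So do the other three after multiplication by $z$, because $z(z-1)$ and $(\eta+z-1)(\eta-z)$ are invariant.
\end{proof}

It follows that $\mathfrak t(z)=2\tau-z(z-1)X_{12}$ is invariant under $z\mapsto1-z$. It is a differential operator with polynomial coefficients. By Lemma \ref{lem:comm}, the function $n\mapsto\ell(\mathfrak t(z)x^n)\prod_jc_j^{n_j}$ is then a polynomially bounded solution of \eqref{eq:eig}. By Lemma \ref{lem:psi}, there is a scalar polynomial $t$ with
\begin{equation}\label{eq:t}
\ell\circ\mathfrak t(z)=t(z)\,\ell,\qquad t(1-z)=t(z).
\end{equation}
We will not need to know its coefficients.

\subsection{A Difference Equation}

Let $s>0$ be an auxiliary variable and let $\vartheta=s\,\partial/\partial s$. For complex $\alpha$, define
\[
R_j\,s^\alpha=\sum_{n\ge0}\frac{x_j^n}{n!}\,\frac{s^{\alpha+n}}{\Gamma(\mu_j+\alpha+n)},
\]
and extend $R_j$ termwise, treating the other $x$ variables as constants. If $h$ is $s^\alpha$ times an entire function of $s$, put
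\[
\Ev h=(R_1\cdots R_Nh)\big|_{s=2\kappa}.
\]
The numbers $1/\Gamma(\mu_j+\alpha+n)$ are bounded in $n$, locally uniformly in $\alpha$. So the series converge absolutely and $\Ev h$ is entire in $x$. Define
\[
F_z(s)=\sum_{m\ge0}\frac{(2s)^{m+z}}{m!\,\Gamma(2z+m)},\qquad G(z)=\ell(\Ev F_z),\qquad P(z)=\prod_{j=1}^N(\mu_j-z).
\]
The function $G$ is entire.

\begin{lemma}\label{lem:bax}
For every $z$,
\[
(z-\tfrac12)\,t(z)\,G(z)=(z-1)P(1-z)\,G(z+1)+zP(z)\,G(z-1).
\]
\end{lemma}

\begin{proof}
Let $w(z)$ be the column of operators $(\vartheta+z,\;s)^{\mathsf T}$. We claim that
\begin{equation}\label{eq:LR}
L_j(z)\,R_j\,w(z)=w(z)\,R_j .
\end{equation}
The first row follows from $R_js=\partial_jR_j$ and $\vartheta R_j=R_j\vartheta+x_j\partial_jR_j$. For the second row, apply both sides to $s^\alpha$ and compare the coefficients of $x_j^ns^{\alpha+n+1}/n!$. They agree because
\[
\frac{(\alpha+z)+(n+\mu_j-z)}{\Gamma(\mu_j+\alpha+n+1)}=\frac1{\Gamma(\mu_j+\alpha+n)} .
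\]
Since $R_j$ commutes with the matrices of the other stations, \eqref{eq:LR} gives
\[
L_1(z)\cdots L_N(z)\Ev\big(w(z)h\big)=\big(w(z)R_1\cdots R_Nh\big)\big|_{s=2\kappa}.
\]
Multiplication by $K(z)$ changes $w(z)$ to $w(-z)$ on the right side, because $s=2\kappa$. Using the same identity at $-z$, and then \eqref{eq:inv}, we find
\begin{equation}\label{eq:Uw}
U(z)\Ev\big(w(z)h\big)=P(1-z)\Ev\big(w(-z)h\big).
\end{equation}

Now let $h_z=\sum_{m\ge0}(2s)^{m+z}/(m!\,\Gamma(2z+m+1))$. Comparing coefficients shows that
\[
(\vartheta+z)h_z=F_z,\qquad(\vartheta-z)h_z=F_{z+1},\qquad s(h_{z-1}-h_z)=(z-\tfrac12)F_z .
\]
Take the first row of \eqref{eq:Uw} at $z$ with $h=h_z$, and at $1-z$ with $h=h_{z-1}$. By Lemma \ref{lem:cross}, the results are
\begin{align*}
(\tau+zX_{11})\Ev F_z+zX_{12}\Ev(sh_z)&=P(1-z)\Ev F_{z+1},\\
(\tau+(1-z)X_{11})\Ev F_z+(1-z)X_{12}\Ev(sh_{z-1})&=P(z)\Ev F_{z-1}.
\end{align*}
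Multiply the first line by $z-1$ and the second by $z$, and add. The terms with $X_{11}$ cancel, and the left side becomes $(z-\frac12)\mathfrak t(z)\Ev F_z$. Apply $\ell$ and use \eqref{eq:t}.
\end{proof}

\subsection{The Wronskian Identity}

Write $(y)_m=y(y+1)\cdots(y+m-1)$ and $m_j=m+n_j+\dots+n_N$. Expanding the definition of $G$ gives
\[
G(z)=\frac{(4\kappa)^z\,a(z)}{\Gamma(2z)\prod_j\Gamma(\mu_j+z)},
\]
where
\begin{equation}\label{eq:a}
a(z)=\sum_{m\ge0}\ \sum_{n\in\Z_+^N}\frac{2^m(2\kappa)^{m+|n|}\,\psi(n)}{m!\,(2z)_m\prod_jn_j!\,c_j^{n_j}\,(\mu_j+z)_{m_j}} .
\end{equation}
The function $a$ is holomorphic near the half-plane $\operatorname{Re}z\ge0$, except for a simple pole at $0$ with positive residue. Also $a(z)\to1$ uniformly as $|\operatorname{Im}z|\to\infty$. The term with $m=0$ and $n=e_1$ equals $2\lambda\psi(e_1)/(\mu_1+z)$. Every other nonconstant term has at least two factors containing $z$ in its denominator. Hence
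\begin{equation}\label{eq:asym}
a(z)=1+\frac{2\beta}z+O(|z|^{-2}),\qquad |z|\to\infty,\ \operatorname{Re}z\ge0 .
\end{equation}
Since $\psi\le1$, this holds locally uniformly in $\lambda$.

\begin{lemma}\label{lem:wr}
For real $k\ne0$, we have $|a(ik)|^2=1+Y_{f_\mu}(k)\,|a(1+ik)|^2$.
\end{lemma}

\begin{proof}
Let $\mathcal D(z)=G(z)G(-z)-G(1+z)G(1-z)$. Write Lemma \ref{lem:bax} at $z$ and at $1-z$, and eliminate $t(z)=t(1-z)$. The result is
\[
(z-1)P(1-z)\,\mathcal D(z)=zP(z)\,\mathcal D(z-1).
\]
The same recurrence is satisfied by
\[
\mathcal D_0(z)=\frac{1}{\Gamma(2z)\Gamma(-2z)\prod_j\Gamma(\mu_j+z)\Gamma(\mu_j-z)}
=\frac{-2z\sin(2\pi z)}{\pi\prod_j\Gamma(\mu_j+z)\Gamma(\mu_j-z)} .
\]
Thus $W=\mathcal D/\mathcal D_0$ is meromorphic, even and $1$-periodic. In terms of $a$,
\[
W(z)=a(z)a(-z)-\frac{\kappa^2\,a(1+z)\,a(1-z)}{z^2(z^2-\frac14)\prod_j(\mu_j^2-z^2)} .
\]

Suppose first that $\mu_j+\mu_l\notin\Z$ for all $j,l$, including $j=l$. Since $\mathcal D$ is entire, a pole of $W$ must be a zero of $\mathcal D_0$. These zeros lie in $\frac12\Z$ and in the sets $\pm(\mu_j+\Z_+)$. A class $z+\Z$ outside $\frac12\Z$ cannot contain both some $\mu_j$ and some $-\mu_l$. It therefore contains a point where $\mathcal D_0\ne0$, and by periodicity it contains no pole.

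At $\frac12$ and at $1$, the zeros of $\mathcal D_0$ are simple. The function $W$ is symmetric about each of these points, so it cannot have a simple pole there. Thus $W$ is entire. It is periodic and tends to $1$ as $|\operatorname{Im}z|\to\infty$, so $W\equiv1$ by Liouville's theorem.

Setting $z=ik$ and using $a(\bar z)=\overline{a(z)}$ proves the lemma for these rates. The remaining rates follow from the continuity in Lemma \ref{lem:psi} and dominated convergence in \eqref{eq:a}.
\end{proof}

\subsection{The Integral Equation}

\begin{lemma}\label{lem:zero}
The function $b(z)=a(z)/(1+2\lambda/z)$ has no zeros in $\operatorname{Re}z\ge0$.
\end{lemma}

\begin{proof}
We have $b(0)>0$, and Lemma \ref{lem:wr} excludes zeros on the rest of the imaginary axis. Moreover $b$ is jointly continuous in $(z,\lambda)$, and $b\to1$ as $|z|\to\infty$, locally uniformly in $\lambda$. By the argument principle, the number of its zeros in the half-plane does not depend on $\lambda\in(0,\infty)$.

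Now let $\lambda\to0$ and use $\psi\le1$. The following estimates for \eqref{eq:a} are uniform in the half-plane. The terms with $m=0$ sum to $1+O(\lambda)$. The term with $m=1$ and $n=0$ is
\[
\frac{2\lambda}z\prod_j\frac{\mu_j}{\mu_j+z}=\frac{2\lambda}z+O(\lambda).
\]
The remaining terms sum to $O(\lambda^2/|z|)$. Since $|1+2\lambda/z|\ge\max(1,2\lambda/|z|)$, we obtain $b=1+O(\lambda)$. So there are no zeros for small $\lambda$, and hence none for any $\lambda$.
\end{proof}

Thus $\log|b|$ is bounded and harmonic in the half-plane, and continuous up to the boundary. It is the Poisson integral of its boundary values, and the same is true of $\log|1+2\lambda/z|$. By Lemma \ref{lem:wr}, for $r>0$,
\begin{equation}\label{eq:pois}
\log|a(r+ik)|^2=\frac1\pi\int_\R\frac{r}{r^2+(k-q)^2}\log\big(1+Y_{f_\mu}(q)|a(1+iq)|^2\big)\,dq .
\end{equation}
Taking $r=1$ shows that the bounded function $v(k)=\log|a(1+ik)|^2$ solves \eqref{eq:YY}. It is unique by Lemma \ref{lem:YY}. Next take $k=0$ in \eqref{eq:pois}, multiply by $r$, and let $r\to\infty$. By \eqref{eq:asym} and monotone convergence,
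\[
4\beta=\frac1\pi\int_\R\log\big(1+Y_{f_\mu}(q)e^{v(q)}\big)\,dq .
\]
Since $\beta=\lambda+\Lambda$, this is the formula of Theorem \ref{thm:main}. Returning to general $\theta$, the kernel in \eqref{eq:YY} is at most $1/(\pi\theta)$, so $v\le4\beta/\theta\le4\lambda/\theta$. Differentiability was proved in Lemma \ref{lem:psi}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Lower Bound}
Fix $\epsilon>0$ and put
\[
p=\Big\lceil2\sqrt{\mu_*(\delta+\epsilon)T/\log T}\Big\rceil,\qquad d=\frac{2(\delta+\epsilon)T}{p(p-1)} .
\]
Require that exactly $p$ customers arrive in $(T-1,T]$. Require also that each reaches a fixed slowest station within one time unit and stays there for at least $d+2$. Their overlap is then at least $(\delta+\epsilon)T$. The logarithm of the probability of this event is
\[
-p\log p-\mu_*pd+O(p)\sim-2\sqrt{\mu_*(\delta+\epsilon)T\log T}.
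\]
The event is independent of $O_{T-1}$, and $\Prob(O_{T-1}\ge(\bar o-\epsilon)T)\to1$ by Corollary \ref{cor:lower}. Let $\epsilon\to0$.

\subsection{Upper Bound}
Let $\Omega$ be the overlap during one busy period of the whole line. We first show that
\begin{equation}\label{eq:busy}
\Prob(\Omega>x)\le\exp\big(-(2-o(1))\sqrt{\mu_*x\log x}\big),\qquad x\to\infty.
\end{equation}
Fix a small $\epsilon>0$. Let $\rho_j=\prod_{l\ge j}\mu_l/(\mu_l-(1-\epsilon)\mu_*)>1$ and $\rho^n=\prod_j\rho_j^{n_j}$. Then
\[
\mathcal L\rho^n=\big(\lambda(\rho_1-1)-(1-\epsilon)\mu_*|n|\big)\rho^n .
\]
Let $h(n)$ be the mean time to empty the line from state $n$. It is $O(|n|)$ by Foster's criterion, applied to the mean total remaining service time, and $\mathcal Lh=-1$ away from $0$. For a large constant $C$, the function $\Phi(n)=\rho^n+Ch(n)$ therefore satisfies $\mathcal L\Phi\le-\gamma|n|\Phi$ for all $n\ne0$, with some $\gamma>0$.

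Put $r=x^{1/2-\epsilon}$ and $y=x^{1/2-2\epsilon}$. Since $y/r\to0$ and $\Phi(n)/\rho^n\to1$, for large $x$ and $|n|>r$ we have
\[
\mathcal L\Phi(n)+\lambda(y-1)\Phi(n+e_1)\le-(1-2\epsilon)\mu_*|n|\,\Phi(n).
\]
Let $J$ count the arrivals in the busy period who find more than $r$ customers. Let $A_0$ and $A_1$ be the integrals of $|Q_t|$ over the parts of the busy period where $|Q_t|\le r$ and $|Q_t|>r$, respectively. By the two drift inequalities, the running value of $y^Je^{\gamma A_0+(1-2\epsilon)\mu_*A_1}\Phi(Q_t)$ is a nonnegative supermartingale until the line empties. Hence
\[
\E\exp\big(J\log y+\gamma A_0+(1-2\epsilon)\mu_*A_1\big)\le\Phi(e_1).
\]
Throughout the busy period $|Q_t|\le r+1+J$, so $2\Omega\le rA_0+(r+1+J)A_1$. If $\Omega>x$, then either $A_0\ge2\epsilon x^{1/2+\epsilon}$ or $(r+1+J)A_1\ge2(1-\epsilon)x$. In the second case the arithmetic--geometric mean inequality gives
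\[
J\log y+(1-2\epsilon)\mu_*A_1\ge2\sqrt{2(1-\epsilon)(1-2\epsilon)\mu_*x\log y}-(r+1)\log y .
\]
Markov's inequality, followed by $\epsilon\to0$, proves \eqref{eq:busy}.

We use the following case of \cite[Theorem 1]{GRR}. If $\Omega'_l\ge0$ are i.i.d.\ with tail $\exp(-c\sqrt{x\log x})$ for large $x$, then for $d>0$,
\[
\log\Prob\big(\Omega'_1+\dots+\Omega_p'\ge p(\E\Omega'_1+d)\big)\sim-c\sqrt{d\,p\log p},\qquad p\to\infty.
\]
By \eqref{eq:busy}, $\Omega$ is stochastically dominated by such a variable, with $c=(2-\epsilon)\sqrt{\mu_*}$ and mean at most $\E\Omega+\epsilon$.

Let $t_0$ be the mean length of an idle period plus a busy period. The renewal reward theorem gives $\E\Omega=\bar o\,t_0$. Outside an event of probability $e^{-c'T}$, at most $p=\lceil(1+\epsilon)T/t_0\rceil$ busy periods begin by time $T$. In that case $O_T$ is at most the overlap in the first $p$ busy periods. Apply the quoted result with $pd=(\delta-O(\epsilon))T$, and let $\epsilon\to0$. \qed

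\section{Proof of Theorem \ref{thm:univ}}\label{app:univ}

Put $\epsilon=1/(\sigma\sqrt N)$ and change the time unit. The service times become $\epsilon S_j$, the arrival rate becomes $\lambda$, and the Laplace variable becomes $\theta'=\theta/(N\epsilon^2m^2)$. We must show that the Laplace exponent in these units tends to $\Psi[e^{-k^2}]$. For exponential $S$, this is the last assertion of Corollary \ref{cor:schur}.

\subsection{Reduction to a Finite Horizon}
Write $D_j=\epsilon(S_1+\dots+S_j)$ and $\widetilde O(g)=O(g)/(N\epsilon^2m^2)$. We have
\[
\int_\R|g|\,O(g)\,dg\le\epsilon^2\sum_jS_jS_j'\big(|D_{j-1}-D'_{j-1}|+\epsilon S_j+\epsilon S_j'\big).
\]
Therefore $\int|g|\,\E\widetilde O(g)\,dg\le\sqrt2+2\epsilon\,\E S^2/m$, and the error $\theta'B$ in Proposition \ref{prop:sand} is bounded uniformly in $N$. Also $Z_T\ge e^{-\lambda T}$. It is thus enough to show, for each fixed $T$, that the values of $Z_T(\theta')$ for $S$ and for the exponential law differ by $o(1)$ as $N\to\infty$.

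\subsection{Approximating the Overlap of a Pair}
For $r>0$ define
\[
O^{r}(g)=\frac1N\sum_{j=1}^N\Delta_r(D_{j-1}-D'_{j-1}-g),\qquad\Delta_r(y)=\frac{\sin ry}{\pi y}.
\]
We claim that
\begin{equation}\label{eq:L2}
\lim_{r\to\infty}\limsup_{N\to\infty}\int_\R\E\big|\widetilde O(g)-O^r(g)\big|^2\,dg=0 .
\end{equation}
We use Plancherel's identity. Put $u=\epsilon k$, $\zeta_j=(e^{iuS_j}-1)/(iu)$ and $\varphi(u)=\E e^{iuS}$. By \eqref{eq:FT}, the Fourier transform of $\widetilde O$ is
\[
\widehat O(k)=\frac1{Nm^2}\sum_{j=1}^Ne^{ik(D_{j-1}-D'_{j-1})}\,\zeta_j\overline{\zeta_j'} .
\]
The transform of $O^r$ is obtained by replacing $\zeta_j\overline{\zeta'_j}$ with $m^2$ and restricting to $|k|\le r$.

On $|k|\le r$, we have $\zeta_j\to S_j$ in $L^2$, uniformly in $k$. So $\zeta_j\overline{\zeta_j'}$ may be replaced by $S_jS_j'$. Replacing this in turn by $m^2$ leaves a sum of orthogonal terms with second moment $O(1/N)$. This range therefore contributes $o(1)$.

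For $|k|>r$, independence and the identity $\overline{\zeta_j}e^{iuS_j}=\zeta_j$ give
\[
N^2m^4\,\E|\widehat O(k)|^2=N\big(\E|\zeta_1|^2\big)^2+2|\E\zeta_1|^4\sum_{j<l}|\varphi(u)|^{2(l-j-1)} .
\]
Since $|\zeta_1|\le\min(S_1,2/|u|)$, it follows that
\[
\int_{|k|>r}\E|\widehat O(k)|^2\,dk\le\frac C{\sqrt N}\int_{|u|>\epsilon r}\frac1{1+u^4}\sum_{j=0}^{N-1}|\varphi(u)|^{2j}\,du .
\]
Choose $u_0>0$ so that $1-|\varphi(u)|^2\ge\sigma^2u^2/2$ for $|u|\le u_0$. The range $\epsilon r<|u|\le u_0$ contributes at most $C/r$. For fixed $A$, the range $u_0<|u|\le A$ contributes $O(N^{-1/2})$ by the nonlattice assumption.

For the remaining range, let $p(u)=(1-|u|/u_0)^+$. Its Fourier transform is nonnegative, and $|\varphi|^{2j}$ is a characteristic function. Hence, for every $u_1$,
\[
\int p(u-u_1)|\varphi(u)|^{2j}\,du\le\int p(u)|\varphi(u)|^{2j}\,du\le\frac C{\sqrt{j+1}} .
\]
Summing over $j$ and over intervals of length $u_0$ shows that $|u|>A$ contributes at most $C/A^3$ for large $A$. Letting $N$, $A$ and $r$ tend to infinity in this order proves \eqref{eq:L2}.

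\subsection{Comparison with Exponential Service}
Condition on the number of arrivals in $[0,T]$ and label them in random order. The gap between any two then has a bounded density. By \eqref{eq:L2}, replacing $\widetilde O$ by $(O^r)^+$ for every pair changes $Z_T(\theta')$ by an amount that vanishes as $N\to\infty$ and then $r\to\infty$.

The function $\Delta_r$ is bounded and Lipschitz. By Donsker's theorem, the variables $O^r(g)$ converge in law, jointly over all pairs, to
\[
\int_0^1\Delta_r(\mathsf B_t-\mathsf B'_t-g)\,dt ,
\]
with one independent standard Brownian motion for each customer. This limit does not depend on the law of $S$. Hence the values of $Z_T(\theta')$ for $S$ and for the exponential law differ by $o(1)$, as required. \qed

\begin{thebibliography}{99}
\bibitem{BCL} J. Blanchet, X. Chen and H. Lam. Two-parameter sample path large deviations for infinite-server queues. \emph{Stochastic Systems} 4 (2014), 206--249.
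\bibitem{BC} A. Borodin and I. Corwin. Macdonald processes. \emph{Probab. Theory Related Fields} 158 (2014), 225--400.
\bibitem{Br} M. Brockmann. Overlaps of $q$-raised N\'eel states with XXZ Bethe states and their relation to the Lieb--Liniger Bose gas. arXiv:1402.1471, 2014.
\bibitem{DWBC} J. De Nardis, B. Wouters, M. Brockmann and J.-S. Caux. Solution for an interaction quench in the Lieb--Liniger Bose gas. arXiv:1308.4310, 2013.
\bibitem{GRR} N. Gantert, K. Ramanan and F. Rembart. Large deviations for weighted sums of stretched exponential random variables. \emph{Electron. Commun. Probab.} 19 (2014), no.\ 41.
\bibitem{GP} R. Gao and J. Pender. Overlap times in tandem queues: identically distributed station case. arXiv preprint, November 2023.
\bibitem{Kang} K. Kang, S. Doroudi, M. Delasay and A. Wickeham. A queueing-theoretic framework for evaluating transmission risks in service facilities during a pandemic. \emph{Production and Operations Management} 32 (2023).
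\bibitem{KT} K. K. Kozlowski and J. Teschner. TBA for the Toda chain. arXiv:1006.2906, 2010.
\bibitem{KLL} A. Krajenbrink, B. Lacroix-A-Chez-Toine and P. Le Doussal. Distribution of Brownian coincidences. arXiv:1903.06511, 2019.
\bibitem{KSS} V. B. Kuznetsov, M. Salerno and E. K. Sklyanin. Quantum B\"acklund transformation for the integrable DST model. \emph{J. Phys. A} 33 (2000), 171--189.
\bibitem{NP} L. Newman and J. Pender. When lines become contagious: analyzing the spread of infection in the $M/M/1$ queue. arXiv:2610.09019, 2026.
\bibitem{PP21} S. Palomo and J. Pender. Overlap times in the infinite server queue. arXiv:2104.14437, 2021.
\bibitem{PP23a} S. Palomo and J. Pender. Overlap times in the $GI^B/GI/\infty$ queue. arXiv:2302.07410, 2023.
\bibitem{PP23b} S. Palomo and J. Pender. The maximum overlap time in the $M/M/1$ queue. arXiv:2311.04387, 2023.
\bibitem{PG} V. Pasquier and M. Gaudin. The periodic Toda chain and a matrix generalization of the Bessel function recursion relations. \emph{J. Phys. A} 25 (1992), 5243--5252.
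\bibitem{PPG} G. Perfetto, L. Piroli and A. Gambassi. Quench action and large deviations: work statistics in the one-dimensional Bose gas. arXiv:1904.06259, 2019.
\bibitem{PY} Y. Perlman and U. Yechiali. Reducing risk of infection: the COVID-19 queueing game. \emph{Safety Science} 132 (2020), 104987.
\bibitem{Sch} H. H. Schaefer. \emph{Banach Lattices and Positive Operators}. Springer, 1974.
\bibitem{Sk} E. K. Sklyanin. Boundary conditions for integrable quantum systems. \emph{J. Phys. A} 21 (1988), 2375--2389.
\bibitem{YY} C. N. Yang and C. P. Yang. Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction. \emph{J. Math. Phys.} 10 (1969), 1115--1122.
\end{thebibliography}

\end{document}
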